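# RESTRICTIVE METRIC REGULARITY IN BANACH SPACES VIA A STOPPED ITERATION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Mordukhovich-Wang characterization of restrictive metric regularity for a strictly differentiable mapping between Banach spaces. A single iteration, stopped when the residual is no longer close in direction to the range of the derivative, yields both the closedness of this range and the sufficiency statements. The proof uses no projections. It shows that restrictive metric regularity holds if and only if the range of the derivative is closed and the secants of the image are asymptotically parallel to it, whether or not the range is complemented. The tangent cone criterion is recovered under its original assumption of finite codimension, which cannot be omitted.

2000 Mathematics Subject Classification: 49J52, 49J53, 58C20.

**1. Introduction and preliminaries.** By the theorem of Lyusternik [6] and Graves [4], a strictly differentiable mapping $f:X\to Y$ between Banach spaces is metrically regular around a point where its derivative is surjective. To treat nonsurjective derivatives, Mordukhovich and Wang [7] introduced *restrictive metric regularity* (RMR), which is metric regularity of $f$ as a mapping onto its own image.

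Their main result on this property, [7, Theorem 2.10], compares RMR with a condition on the secants of $f(X)$ and a condition on its tangent cone. Both conditions are necessary. The first is shown there to be sufficient when the range of the derivative is complemented, and the second when this range has finite codimension. The proof in [7], which is the only one known to us, uses two separate iterations. One shows that the range is closed [7, Theorem 2.2], and the other solves a projected equation [7, Theorem 2.4]. The secant criterion then passes through a description of RMR by local homeomorphisms [7, Propositions 2.7 and 2.8].

We replace these steps by one observation. When solving $f(x)=y$, a linearized step halves the residual $y-f(x)$ whenever the residual is close in direction to the range of the derivative. So the iteration either solves the equation or stops at a residual transversal to the range. For $y\in f(X)$, such a residual is a secant of $f(X)$, and the two conditions above serve to exclude it. The same observation, applied to the derivative itself, proves that its range is closed.

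The iteration is the classical one of Banach, Schauder, Lusternik and Graves; see [5, Section 1]. Deriving regularity from a decrease of the residual is also well established; see Fabian and Preiss [3] and Ioffe [5, Section 3]. The alternative between solvability and a transversal residual is in the spirit of the normal solvability theory of Pohožaev [8] and Browder [1]. For RMR of set-valued mappings, see Cibulka and Fabian [2]. Our contribution is to use this stopping rule in place of the projections of [7].

Section 2 proves all of [7, Theorem 2.10], with the complementedness assumption removed. Section 3, which is not needed for that proof, establishes the estimates of [7, Theorem 2.4] for every operator with closed range, confirming a belief expressed after that theorem. It also gives an example concerning codimension. The calculus of [7, Sections 3–5] is not considered here.

Throughout, $X$ and $Y$ are real Banach spaces, $\mathbb B$ is the closed unit ball of the space in question, $f:X\to Y$, and $\bar y:=f(\bar x)$. For a bounded linear operator $A:X\to Y$, let $\ell_{f,A}(\bar x;\delta)$ be the least $\ell\in[0,\infty]$ such that

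$$\|f(u)-f(v)-A(u-v)\|\le \ell\|u-v\|\qquad\forall u,v\in\bar x+\delta\mathbb B. \tag{1.1}$$

Thus $f$ is *strictly differentiable* at $\bar x$ with $\nabla f(\bar x)=A$ when $\ell_{f,A}(\bar x;\delta)\to0$ as $\delta\downarrow0$.

The mapping $f$ is *RMR around* $\bar x$ if there are $\mu>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$\operatorname{dist}(x;f^{-1}(y))\le\mu\|y-f(x)\|\qquad\forall x\in U,\ y\in V\cap f(X). \tag{1.2}$$

After enlarging $\mu$, we may assume that for all such $x,y$ there is $x'\in f^{-1}(y)$ with $\|x'-x\|\le\mu\|y-f(x)\|$. Following [7], put

$$\vartheta_{f,A}(\bar x;\delta):=\sup\left\{\frac{\operatorname{dist}(y_2-y_1;A(X))}{\|y_2-y_1\|}\ \Big|\ y_1,y_2\in f(X)\cap(\bar y+\delta\mathbb B),\ y_1\ne y_2\right\},$$

where $\sup\emptyset:=0$. The *tangent cone* $T(\bar y;f(X))$ consists of all $v\in Y$ for which there are $v_k\to v$, $t_k\downarrow0$, and $p_k\to\bar y$ with $p_k\in f(X)$ and $p_k+t_kv_k\in f(X)$. A diagonal argument shows that this cone is closed.

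The only substantial result we quote is the open mapping theorem [9, Chapter 2]: *if $A(X)$ is closed, then there is $\kappa>0$ such that*

$$\text{every } w\in A(X)\text{ equals } Ah\text{ for some } h\in X \text{ with }\|h\|\le\kappa\|w\|. \tag{1.3}$$

**2. Restrictive metric regularity.** We begin with the iteration. Its hypothesis is an approximate form of (1.3), so that it can be used before the range is known to be closed.

**LEMMA 2.1.** *Let $A:X\to Y$ be a bounded linear operator, let $L:=A(X)$, and let $\kappa>0$ satisfy*

$$w\in\operatorname{cl}A(\kappa\|w\|\mathbb B)\qquad\forall w\in L. \tag{2.1}$$

*Assume that $\ell_{f,A}(\bar x;\delta)\le1/(8\kappa)$. Then, for any $x\in X$ and $y\in Y$ with $\|x-\bar x\|+4\kappa\|y-f(x)\|\le\delta$, there is $z\in X$ such that*

$$\|z-x\|\le4\kappa\|y-f(x)\|,\qquad \|y-f(z)\|\le4\operatorname{dist}(y-f(z);L). \tag{2.2}$$

**PROOF.** Starting from $x_0:=x$, we construct points $x_k$ whose residuals $r_k:=y-f(x_k)$ satisfy

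$$\|r_k\|\le2^{-k}\|r_0\|,\qquad\|x_k-x\|\le4\kappa(1-2^{-k})\|r_0\|. \tag{2.3}$$

The second inequality keeps $x_k$ in $\bar x+\delta\mathbb B$.

If $\|r_k\|\le4\operatorname{dist}(r_k;L)$, stop and take $z:=x_k$. Otherwise there is $w\in L$ with $\|r_k-w\|<\|r_k\|/4$. Then $\|w\|\le2\|r_k\|$, and (2.1) provides $h\in X$ with

$$\|h\|\le2\kappa\|r_k\|,\qquad\|r_k-Ah\|<\tfrac14\|r_k\|.$$

The point $x_{k+1}:=x_k+h$ satisfies the second inequality in (2.3). It satisfies the first because, by (1.1),

$$\|r_{k+1}\|\le\|r_k-Ah\|+\frac{\|h\|}{8\kappa}\le\tfrac12\|r_k\|.$$

If the process never stops, the steps are summable, and $x_k$ converges to some $z$ with $\|z-x\|\le4\kappa\|r_0\|$. Since $f$ is continuous on $\bar x+\delta\mathbb B$, we get $f(z)=y$, and (2.2) holds again. $\square$

The next statement is [7, Theorem 2.2]. We keep the rescaling of preimages used there, but Lemma 2.1 makes a second iteration unnecessary.

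**PROPOSITION 2.2.** *If $f$ is Fréchet differentiable at $\bar x$ and RMR around $\bar x$, then $A:=\nabla f(\bar x)$ has closed range.*

**PROOF.** Fix $u\in X$ with $Au\ne0$, and put $q_t:=(f(\bar x+tu)-\bar y)/t$, so that $q_t\to Au$ as $t\downarrow0$. For small $t$, the RMR property with $x=\bar x$ gives $h_t\in X$ such that

$$f(\bar x+th_t)=f(\bar x+tu),\qquad\|h_t\|\le\mu\|q_t\|\le2\mu\|Au\|.$$

As $h_t$ is bounded, differentiability gives $Ah_t-q_t\to0$, and hence $Ah_t\to Au$. Thus (2.1) holds with $\kappa=2\mu$.

Now let $y\in\operatorname{cl}A(X)$. Apply Lemma 2.1 to the mapping $A$ itself, with $x=\bar x$ and $\delta$ large. It yields $z$ with $\|y-Az\|\le4\operatorname{dist}(y-Az;A(X))=0$, so $y\in A(X)$. $\square$

We can now prove the main theorem.

**THEOREM 2.3.** *Let $f:X\to Y$ be a mapping between Banach spaces that is strictly differentiable at $\bar x$. Put $A:=\nabla f(\bar x)$ and $L:=A(X)$, and consider the properties:*

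(a) *$f$ is RMR around $\bar x$;*

(b) *$L$ is closed and $\vartheta_{f,A}(\bar x;\delta)\to0$ as $\delta\downarrow0$;*

(c) *$T(\bar y;f(X))=L$.*

*Then* (a)$\Leftrightarrow$(b)$\Rightarrow$(c). *If $\operatorname{codim}L<\infty$, all three properties are equivalent.*

**PROOF.** (a)$\Rightarrow$(b). The space $L$ is closed by Proposition 2.2. Let $\delta$ be small and $y_1,y_2\in f(X)\cap(\bar y+\delta\mathbb B)$. Using RMR twice, choose $x_i\in f^{-1}(y_i)$ with $\|x_1-\bar x\|\le\mu\delta$ and $\|x_2-x_1\|\le\mu\|y_2-y_1\|\le2\mu\delta$. Then

$$\operatorname{dist}(y_2-y_1;L)\le\|y_2-y_1-A(x_2-x_1)\|\le\mu\,\ell_{f,A}(\bar x;3\mu\delta)\|y_2-y_1\|.$$

Hence $\vartheta_{f,A}(\bar x;\delta)\le\mu\,\ell_{f,A}(\bar x;3\mu\delta)\to0$.

(b)$\Rightarrow$(c). Each $Au$ is the limit of $(f(\bar x+tu)-\bar y)/t$, so $L\subset T(\bar y;f(X))$. Conversely, take $v\in T(\bar y;f(X))$ with its sequences $v_k,t_k,p_k$. The points $p_k$ and $p_k+t_kv_k$ of $f(X)$ lie in $\bar y+\delta_k\mathbb B$ for some $\delta_k\to0$. Therefore $\operatorname{dist}(v_k;L)\le\vartheta_{f,A}(\bar x;\delta_k)\|v_k\|\to0$, and $v\in L$.

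We prove the two converse implications together. Each of (b) and (c) implies that $L$ is closed, so we may fix $\kappa$ as in (1.3). Suppose that (a) fails. Then there are $x_k\to\bar x$ and $y_k\to\bar y$ with $y_k\in f(X)$ and

$$\operatorname{dist}(x_k;f^{-1}(y_k))>4\kappa\|y_k-f(x_k)\|. \tag{2.4}$$

By strict differentiability, Lemma 2.1 applies to $(x_k,y_k)$ for all large $k$. Let $z_k$ be the resulting points. The first inequality in (2.2) shows that $z_k\to\bar x$ and, together with (2.4), that $f(z_k)\ne y_k$. The second then gives

$$\operatorname{dist}(u_k;L)\ge\tfrac14,\qquad\text{where } t_k:=\|y_k-f(z_k)\|\to0,\quad u_k:=\frac{y_k-f(z_k)}{t_k}. \tag{2.5}$$

Since $y_k$ and $f(z_k)$ belong to $f(X)$ and tend to $\bar y$, we have $\vartheta_{f,A}(\bar x;\delta)\ge1/4$ for every $\delta>0$. Thus (b) fails, which proves (b)$\Rightarrow$(a).

Suppose in addition that $Y/L$ is finite dimensional. Passing to a subsequence, we may assume that $t_k\downarrow0$ and that the cosets $u_k+L$ converge to a coset $v+L$. By (2.5), $v\notin L$. Choose $w_k\in L$ with $u_k-w_k\to v$. The sequence $w_k$ is bounded, so (1.3) gives $w_k=Ah_k$ with $h_k$ bounded. The points $p_k:=f(z_k+t_kh_k)$ of $f(X)$ tend to $\bar y$, and strict differentiability yields

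$$v_k:=\frac{y_k-p_k}{t_k}=u_k-Ah_k+o(1)\to v.$$

As $p_k+t_kv_k=y_k\in f(X)$, we obtain $v\in T(\bar y;f(X))\setminus L$. Thus (c) fails, which proves (c)$\Rightarrow$(a). $\square$

**REMARK 2.4.** The Lyusternik-Graves theorem is not used above. It is the case $L=Y$ of Lemma 2.1, in which (2.2) forces $f(z)=y$.

**3. Approximate solutions and the codimension assumption.** Lemma 2.1 also contains [7, Theorem 2.4]. Part (i) below gives its estimates without a complement to the range, and part (ii) gives its additional conclusion when a projection exists.

**COROLLARY 3.1.** *Let $A:X\to Y$ be a bounded linear operator between Banach spaces with closed range $L$.*

(i) *There are $\gamma,\mu>0$, depending only on $A$, with the following property. If $\ell_{f,A}(\bar x;\delta)<\gamma$ for some $\delta>0$, then for all $x$ near $\bar x$ and all $y\in Y$ near $\bar y$ there is $z\in X$ with*

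$$\|z-x\|\le\mu\|y-f(x)\|,\qquad\|y-f(z)\|\le\mu\operatorname{dist}(y-f(z);L). \tag{3.1}$$

(ii) *If $\pi$ is a bounded linear projection of $Y$ onto $L$, one can also require $\pi(y-f(z))=0$, with $\gamma$ and $\mu$ depending only on $A$ and $\pi$.*

**PROOF.** Take $\kappa$ from (1.3). Since $f$ is continuous at $\bar x$, assertion (i) is Lemma 2.1 with $\gamma:=1/(8\kappa)$ and $\mu:=4\max\{1,\kappa\}$.

For (ii), put $c:=1+\|\pi\|$, $\gamma:=1/(8\kappa c)$, and $\mu:=c\max\{1,4\kappa\}$. As $\pi A=A$, we have $\ell_{\pi\circ f,A}(\bar x;\delta)\le1/(8\kappa)$. Lemma 2.1, applied to $\pi\circ f$ and the target $\pi y$, gives $z$ satisfying the first estimate in (3.1). The residual $\pi(y-f(z))$ lies in $L$, so it vanishes by (2.2). Hence $r:=y-f(z)$ satisfies $r=(I-\pi)(r-w)$ for all $w\in L$, and therefore $\|r\|\le c\operatorname{dist}(r;L)$. $\square$

Finally, we show that the remaining restriction in Theorem 2.3 cannot be omitted, even in Hilbert spaces.

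**EXAMPLE 3.2.** There is a mapping $f:\mathbb R\to\ell^2$, strictly differentiable at $0$, that satisfies (c) but not (a).

**PROOF.** Let $e_k$ be the standard basis vectors. Put $f(1/k):=2^{-k}e_k$, extend $f$ affinely to each interval $[1/(k+1),1/k]$, and set $f(t):=0$ for $t\le0$ and $f(t):=f(1)$ for $t\ge1$. The mapping is continuous, and its slope on the $k$th interval has norm at most $2^{1-k}k(k+1)\to0$. Thus $f$ is strictly differentiable at $0$ with $A=0$ and $L=\{0\}$.

For each $n$, the set $f([1/(n+1),\infty))$ is compact and does not contain $0$. Hence the first $n$ coordinates vanish at all points of $f(\mathbb R)$ sufficiently close to $0$. It follows that $T(0;f(\mathbb R))=\{0\}=L$, which is (c). On the other hand, $\vartheta_{f,0}(0;\delta)=1$ for every $\delta>0$, so (a) fails by Theorem 2.3. $\square$
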